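# On the price of improving the efficiency of $C_p$ in spline regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Bayesian model behind generalized maximum likelihood (GML), the $C_p$ estimate of a cubic spline's smoothing parameter loses efficiency by the factor $10/3$ (Kou, 2003). We ask how far this factor can be lowered by an arbitrary selection rule whose total squared error risk is asymptotically at most $K\sigma^2$ above that of $C_p$. The errors are normal with known variance $\sigma^2$, and the design is equally spaced or formed by quantiles of a continuous positive density. (a) If the risk constraint is imposed under all centered Gaussian priors that are diagonal in the spline basis and no rougher than the GML prior, the smallest loss of efficiency is exactly $1+\frac73H_1(12K/7)$, where $H_1$ is the value of a classical problem about one normal mean. (b) If it is imposed for every curve, the smallest loss is $10/3$ at $K=0$, is $10/3-(32+o(1))\sqrt{2K/\pi}$ as $K\to0$, and is $1+\exp\{-(6/7+o(1))K\}$ as $K\to\infty$. (c) A limited translation rule has loss about $1.41$ and meets the constraint for every curve with $K=1/2$. The sample size tends to infinity first, and the lower bounds hold at almost every value of the smoothing parameter.

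*Mathematics Subject Classification:* Primary 62G08; Secondary 62G20, 62C20

*Key words or phrases:* Smoothing splines – $C_p$ – Generalized maximum likelihood – Lower bound – Limited translation – Robustness

## 1. Introduction

Suppose that $y_i=f(x_i)+\text{error}$ is observed at $x_1<\dots<x_n$, with independent $N(0,\sigma^2)$ errors and $\sigma^2$ known. The cubic smoothing spline $\hat f_\lambda$ minimizes $\sum\{y_i-f(x_i)\}^2+\lambda\int f''^2$. The two standard ways of choosing $\lambda$ have different merits.

(a) The $C_p$ criterion needs no model for the curve. Its risk is close to that of the best $\lambda$, whatever $f$ may be (Li, 1986; Kneip, 1994).

(b) GML (Wahba, 1985) is maximum likelihood when $f$ is an integrated Wiener process. M. Stein (1990) conjectured that in this model the asymptotic variance of $C_p$, or of the related GCV, is $10/3$ times that of GML. Kou (2003) proved this for $C_p$.

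It is natural to want both merits. Efron (2001) embedded the two criteria in a family, and Kou and Efron (2002) proposed the extended exponential (EE) criterion as a compromise. Kou (2003) found that the loss of efficiency of EE is at most 1.543 over a family of marginal densities adapted to it. These papers, like the later comparisons of Kou (2004) and Krivobokova (2013), evaluate particular criteria. They leave open how good a compromise can be.

This paper gives bounds that apply to all rules for choosing $\lambda$. Define the *price* of a rule as the largest amount, asymptotically and in units of $\sigma^2$, by which its total risk exceeds that of $C_p$. For the designs described in the abstract we obtain the following results.

- The factor $10/3$ cannot be improved for free. A rule with price zero has loss of efficiency at least $10/3$ at almost every $\lambda$.
- When the price is computed over centered diagonal Gaussian priors no rougher than the GML prior, we identify the smallest loss at every price.
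- When the price is computed over all curves, we find the sharp constants at both ends. A small price $K$ reduces the loss by $(32+o(1))\sqrt{2K/\pi}$. A loss of $1+\epsilon$ has price $(\frac76+o(1))\log(1/\epsilon)$, and full efficiency has infinite price.

The normal mean problem in the answer goes back to Hodges and Lehmann (1952) and was studied by Bickel (1983), who found its logarithmic behavior. Limited translation rules are due to Efron and Morris (1971). Bickel (1984) and Armstrong, Kline and Sun (2024) used these ideas to combine a restricted and an unrestricted parametric estimator, and theirs is the closest earlier work in method. The new step here is the reduction of spline selection to such a problem. The risk is that of the whole curve, the constraint ranges over a set of growing dimension, and the benchmark $C_p$ is a discontinuous function of the data. Two other optimality results answer different questions. Hall and Johnstone (1992) studied efficient estimation of the best smoothing parameter for a fixed smooth curve. Bellec and Yang (2019) obtained bounded regret by averaging splines, with no requirement of Bayesian efficiency.

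Section 2 records the eigenvalue facts that we need. Section 3 defines the price and constructs the new rules, and Section 4 states the main results. Section 5 treats unequally spaced designs, and Section 6 is a discussion. The longer proofs are in the appendix.

## 2. Eigenvalue sums for equally spaced observations

The smoothing matrix is $U\,\mathrm{diag}\{1/(1+\lambda k_i)\}\,U'$, where $U$ is orthogonal and $0=k_1=k_2<k_3\le\dots\le k_n$. We work with $t=\log\lambda\in[-\infty,\infty]$ and write
$$a_i(t)=\frac1{1+e^tk_i},\qquad b_i(t)=1-a_i(t),\qquad m(t)=\sum a_i(t)^2,\qquad \omega(t)=\sqrt{2/m(t)}.$$
Sums over spectral coordinates run from $3$ to $n$. A dot denotes differentiation in $t$, so that $\dot b_i=a_ib_i$.

Let the spacing be $n^{-\rho}$ with $0<\rho\le1$, and put $\nu_n=n^{1-3\rho/4}/(4\pi)$. Theorem 2.3 of Kou (2003) gives, for fixed real $t$, $r>1/4$ and $s>-1/4$,
$$\sum a_i^rb_i^s=(1+o(1))\,\nu_ne^{-t/4}B(r-\tfrac14,s+\tfrac14).\tag{2.1}$$
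We use only the following part of this result.

**Condition (E).** For some $\nu_n\to\infty$ and every real $t$, we have $\sum a_i=O(\nu_n)$, and (2.1) holds for $r=2$ and $s=0,1,2,\dots$.

The logarithms of these sums have bounded derivatives, so the relations are uniform on compact sets of $t$. For each polynomial $Q$ they give
$$m^{-1}\sum a_i^2Q(b_i)\to\langle Q\rangle,$$
where $\langle\cdot\rangle$ is expectation for $b\sim\mathrm{Beta}(\frac14,\frac74)$. In particular $\langle b\rangle=1/8$ and $\langle b^2\rangle=5/96$. Kou's constant is $\langle b^2\rangle/\langle b\rangle^2=10/3$.

## 3. Selection rules and their price

### 3.1. Loss of efficiency and price

Put $\mathbf z=U'\mathbf y/\sigma$ and $\mathbf g=U'\mathbf f/\sigma$. Then $\mathbf z=\mathbf g+\boldsymbol\varepsilon$ with $\boldsymbol\varepsilon\sim N(0,I)$. Let $t_C$ be a measurable minimizer over $[-\infty,\infty]$ of
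$$C_p(t)=\sum(b_i^2z_i^2-2b_i).$$
A *selection rule* is any sequence $\hat t=\hat t_n(\mathbf z)\in[-\infty,\infty]$ of measurable functions.

In the GML model $\mathbb P_t$, the $g_i$ with $i\ge3$ are independent $N(0,e^{-t}/k_i)$, so that $z_i\sim N(0,1/b_i)$. In all priors we fix $g_1=g_2=0$; other fixed values would serve equally well. The Fisher information for $t$ is $\omega(t)^{-2}$. The *loss of efficiency* of a rule is its asymptotic mean squared error on this scale:
$$\mathcal E(\hat t,t)=\lim_{A\to\infty}\limsup_{n\to\infty}\mathbb E_t\min\{A,(\hat t-t)^2/\omega(t)^2\}.$$
For an asymptotically centered normal estimator this is the variance ratio used by Kou (2003).

Apart from the first two coordinates, which do not involve $t$, the loss $\sigma^{-2}\|\hat{\mathbf f}_\lambda-\mathbf f\|^2$ equals $L(t)=\sum(a_iz_i-g_i)^2$. Let $\Delta_n=L(\hat t)-L(t_C)$. Let $\mathcal G_\Lambda$ be the class of priors under which the $g_i$, $i\ge3$, are independent centered normal variables with variances at most $\Lambda/k_i$. The *price* and the *Gaussian price* are
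$$\mathcal K(\hat t)=\limsup_{n}\sup_{\mathbf g\in\mathbb R^n}\mathbb E_{\mathbf g}\Delta_n,\qquad
\mathcal K_G(\hat t)=\sup_{\Lambda<\infty}\limsup_n\sup_{\pi\in\mathcal G_\Lambda}\mathbb E_\pi\Delta_n .$$
For $K\ge0$, the best losses at price $K$ are
$$e(K)=\inf_{\mathcal K(\hat t)\le K}\ \sup_{t\in\mathbb R}\mathcal E(\hat t,t),\qquad e_G(K)=\inf_{\mathcal K_G(\hat t)\le K}\ \sup_{t\in\mathbb R}\mathcal E(\hat t,t).$$
Since $\mathcal K_G\le\mathcal K$, we have $e_G\le e$.

### 3.2. Rules between $C_p$ and GML

For a polynomial $Q$ define
$$r_i(t)=b_iz_i^2-1,\qquad T_Q(t)=\sum a_iQ(b_i)r_i,\qquad X_Q(t)=T_Q(t)/\sqrt{2m(t)}.$$
The estimating equations of GML and $C_p$ are $T_1=0$ and $T_b=0$.

Take a polynomial $P$ with $\langle P\rangle=0$, $\langle P^2\rangle=1$ and $\langle bP\rangle<0$, and set
$$\alpha=-8\langle bP\rangle,\qquad v_P=1-\langle(1-b)^2P^2\rangle\in(0,1).$$
The main example is $P_0=\sqrt{3/7}\,(1-8b)$, for which $\alpha$ equals $\alpha_0=\sqrt{7/3}$. For a bounded function $\psi$, our rule is
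$$\hat t=t_C-\alpha\,\chi(\mathbf z)\,\omega(t_C)\,\psi(X_P(t_C)),\tag{3.1}$$
with $\hat t=t_C$ when $\chi=0$. If $P=P_0$, $\chi=1$ and $\psi$ is the identity, this is one scoring step from $C_p$ toward GML. A bounded $\psi$ limits the step.

The factor $\chi$ switches the correction off when the data are far from the GML model. With $d_i=b_i(s)-b_i(t)$, let
$$W_t=\sup_{s\in[-\infty,\infty]}\Big\{-\sum(2d_i+\tfrac34d_i^2)r_i(t)-\tfrac14\|d\|^2\Big\}.$$
For constants $R,\eta>0$, put
$$q=\min_{|t|\le R}\frac{\max\{W_t,\ |T_{b^j}(t)|:0\le j\le 2\deg P+2\}}{m(t)},\qquad \chi=\min\{1,(2-q/\eta)_+\}.\tag{3.2}$$
The term $W_t$ makes $\chi$ vanish near the data points at which $t_C$ jumps.

## 4. Marginal Bayesian efficiency at a given price

Let $Z\sim N(0,1)$. For $0<v\le1$ and $Y\sim N(\mu,v)$, define
$$\Gamma_v(\psi,\mu)=\mathbb E\{\psi(Y)^2-2\psi(Y)(Y-\mu)/v\}\in(-\infty,\infty].$$
For Lipschitz $\psi$ this equals $\mathbb E(\psi^2-2\psi')(Y)$. For $\kappa\ge0$ put
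$$H_v(\kappa)=\inf\big\{\mathbb E(Z-\psi(Z))^2:\ \Gamma_v(\psi,\mu)\le\kappa\text{ for all }\mu\big\}.$$
Thus $H_1(\kappa)$ is the least risk at zero of an estimator of a normal mean whose risk never exceeds $1+\kappa$. This is the problem of Bickel (1983).

The following informal calculation explains the constants. In units of $\omega$, the error of $C_p$ is about $G+\alpha_0S$, where $G$ is the error of GML and $S$ is an independent standard normal variable. Subtracting $\alpha_0\psi(S)$ gives the mean squared error $1+\frac73\mathbb E(S-\psi(S))^2$. A slight change of prior shifts $S$ by some $\mu$, while $C_p$ stays centered at the best smoothing parameter. An error of $h$ units costs $h^2/4$ in risk, so the correction then costs $\frac7{12}\Gamma_1(\psi,\mu)$. The first theorem shows that no other use of the data does better.

**Theorem 4.1.** *Assume (E). Let $\hat t$ be any selection rule and let $0\le K<\infty$.*

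(a) *If $\mathcal K_G(\hat t)\le K$, then $\mathcal E(\hat t,t)\ge1+\frac73H_1(12K/7)$ for almost every $t$.*

(b) *If $\mathcal K(\hat t)\le K$, then $\mathcal E(\hat t,t)\ge1+\frac73H_{185/192}(12K/7)$ for almost every $t$.*

*Proof.* See the appendix.

**Theorem 4.2.** *Assume (E). Let $\psi$ be bounded, Lipschitz and piecewise $C^1$, and let $\kappa\ge0$. There are sequences $R_n\to\infty$ and $\eta_n\to0$ for which the rule (3.1) satisfies*
$$\mathcal E(\hat t,t)=\tfrac{10}3-\alpha^2+\alpha^2\,\mathbb E(Z-\psi(Z))^2\quad\text{for every real }t,\tag{4.1}$$
*together with the following bounds.*

(a) *If $\psi$ is nondecreasing and $\psi^2\le\kappa$, then $\mathcal K(\hat t)\le\alpha^2\kappa/4$.*

(b) *Suppose that $\psi$ has a bounded second derivative. If $\sup_\mu\Gamma_1(\psi,\mu)\le\kappa$, then $\mathcal K_G(\hat t)\le\alpha^2\kappa/4$. If $\sup_\mu\Gamma_{v_P}(\psi,\mu)\le\kappa$, then $\mathcal K(\hat t)\le\alpha^2\kappa/4$.*

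*Proof.* See the appendix.

Together the two theorems give our main result.

**Theorem 4.3.** *Assume (E).*

(a) *For every $K\ge0$,*
$$1+\tfrac73H_1(12K/7)=e_G(K)\le e(K)\le1+\tfrac73\,\mathbb E\big(|Z|-\sqrt{12K/7}\big)_+^2 .\tag{4.2}$$

(b) *We have $e_G(0)=e(0)=10/3$, and $e(K)=10/3-(32+o(1))\sqrt{2K/\pi}$ as $K\to0$.*

(c) *We have $e_G(K)>1$ for all $K$. As $K\to\infty$, both $e_G(K)-1$ and $e(K)-1$ are $\exp\{-(6/7+o(1))K\}$.*

*Proof.* See the appendix.

The upper bound in (4.2) comes from the limited translation rule, which has $P=P_0$ and $\psi(s)=\max\{-\sqrt\kappa,\min(s,\sqrt\kappa)\}$ with $\kappa=12K/7$. Its losses, to two decimals, are as follows.

| Price $K$ over all curves | 0 | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|
| Loss of efficiency | 3.33 | 2.15 | 1.73 | 1.41 | 1.17 | 1.04 |

*Remark 1.* Theorem 4.1 assumes no regularity of the rule. To have loss at most $1+\epsilon$ merely on a set of $\lambda$ of positive measure, a rule must have Gaussian price at least $(\frac76-o(1))\log(1/\epsilon)$. The limited translation rule has that loss at every $\lambda$, with price at most $(\frac76+o(1))\log(1/\epsilon)$ over all curves.

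## 5. General sampling schemes

The design enters Section 4 only through Condition (E).

**Proposition 5.1.** *Let $x_i=F^{-1}((2i-1)/(2n))$, where $F$ has a continuous positive density $p$ on a compact interval. Then (E) holds, and hence so do the conclusions of Theorems 4.1–4.3.*

*Proof.* Theorem 5.1 of Kou (2003), which rests on the eigenvalue estimates of Speckman (1985), gives (2.1) for $r>5/4$ and $s>-1/4$, with $\nu_n=(4\pi)^{-1}n^{1/4}\int p^{1/4}$. It remains to bound $\sum a_i$.

The $k_i$ are the eigenvalues of $\int f''^2$ relative to $\sum_{i=1}^nf(x_i)^2$ on natural cubic splines. Let the interval have length $\ell$. For $1\le j<n/4$, cut it into at most $2j$ pieces, each of length at most $\ell/j$ and containing at most $2n/j$ design points. If $f=f'=0$ at the left end of every piece, the Cauchy–Schwarz inequality gives
$$\sum_{i=1}^nf(x_i)^2\le2n\ell^3j^{-4}\int f''^2.$$
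These are at most $4j$ linear constraints, so $k_{4j+1}\ge j^4/(2n\ell^3)$. Hence $\sum a_i=O(n^{1/4})$. □

## 6. Discussion

Kou's constant $10/3$ was computed for one criterion. It is also the best loss available to any rule that is asymptotically never worse than $C_p$. Accepting an additional risk of $\sigma^2/2$, when the Bayes risk itself tends to infinity, removes more than four fifths of the gap between $10/3$ and 1.

The results have several limits. For the price over all curves and intermediate $K$, we have only the bounds in Theorems 4.1(b) and 4.2. The sequences $R_n$ and $\eta_n$ come from a diagonal argument, and we make no finite-sample claim. Unknown $\sigma^2$ is not treated, nor are estimators that average several splines. Finally, the value 1.543 for EE is a maximum over a different family of densities and is not directly comparable with our table.

## Appendix: Detailed proofs

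On a compact set of $t$, each of $a_i$, $b_i$ and $m$ varies by a bounded factor, and $m\asymp\nu_n$. We use this without comment. The letters $c$ and $C$ denote positive constants. We begin with a maximal inequality for ordered processes, in the spirit of Kneip (1994).

**Lemma A.1.** *Let $\xi_i$ be independent and centered, with $\mathbb E\xi_i^4\le60$. Let $u(s)$, $s\in[-\infty,\infty]$, be a continuous curve with nondecreasing coordinates and $u(t)=0$. There is an absolute constant $C$ such that, for all $c,y>0$,*
$$\mathbb P\Big(\sup_s\Big\{\Big|\sum u_i(s)\xi_i\Big|-c\|u(s)\|^2\Big\}>y\Big)\le C/(cy)^2 .$$

*Proof.* Treat the two sides of $t$ separately. If $s'$ is between $t$ and $s$, then $\|u(s)-u(s')\|^2\le\|u(s)\|^2-\|u(s')\|^2$. So $\sum u_i\xi_i$ is a continuous process in $\tau=\|u(s)\|^2$, and its increments have fourth moment at most $C(\tau-\tau')^2$. Dyadic chaining gives $\mathbb E\sup_{\tau\le T}|\sum u_i\xi_i|^4\le CT^2$. On the range $(2^j-1)y/c\le\tau\le2^{j+1}y/c$, the event requires $|\sum u_i\xi_i|>2^jy$. This has probability at most $C4^{-j}(cy)^{-2}$. Sum over $j\ge0$. □

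We record three further facts. First, let $d_i=b_i(s)-b_i(t)$, $r_i=r_i(t)$ and $J(s)=\sum d_i^2z_i^2$. Then $C_p(s)-C_p(t)=J(s)+2\sum d_ir_i$ and $J(s)\ge\sum d_i^2(1+r_i)$. Also $|d_i|\ge e^{-1}a_i(t)b_i(t)\min(1,|s-t|)$. Therefore, for $t$ in a compact set, large $n$ and all $s$,
$$C_p(s)-C_p(t)\ge\tfrac14J(s)+\tfrac12\|d\|^2-W_t,\qquad \|d\|^2\ge c\,m\min\{1,(s-t)^2\}.\tag{A.1}$$

Second, $\dot r_i=a_i(1+r_i)$ gives
$$\dot C_p=2T_b,\qquad \dot T_Q=\sum a_i^2Q(b_i)+T_{Q^*},\qquad Q^*=(1-2b)Q+b(1-b)Q'.\tag{A.2}$$

Third, suppose that the $z_i$ are independent and $\sum a_i^2\operatorname{var}r_i\le Cm$ on a compact interval $I$. Bounding a function by its value at one point plus the integral of its absolute derivative, we get from (A.2)
$$\mathbb E\sup_I|T_Q-\mathbb ET_Q|\le C\sqrt m.\tag{A.3}$$

**Lemma A.2.** *Under $\mathbb P_t$ the following hold, uniformly for $t$ in compact sets.*

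(i) $\mathbb P_t(W_t>y)\le C/y^2$.

(ii) *The $X_Q(t)$ are jointly asymptotically centered normal, with covariances $\langle Q_1Q_2\rangle$.*

(iii) *$\dot T_Q(s)=m\{\langle Q\rangle+o_p(1)\}$ uniformly on $|s-t|\le A\omega$, for each fixed $A$.*

(iv) *$(t_C-t)/\omega(t)=-8X_b(t)+o_p(1)$. If $\langle P\rangle=0$, then $X_P(t_C)=X_P(t)+o_p(1)$.*

*Proof.* The $r_i(t)$ are independent centered $\chi_1^2$ variables. Lemma A.1 with $u_i=2d_i+\frac34d_i^2$ gives (i), because $|u_i|\le3|d_i|$. Lyapunov's theorem gives (ii). Since $\mathbb E_tr_i(s)=O(a_i|s-t|)$, (iii) follows from (A.2) and (A.3). By (A.1) and (i), $t_C-t=O_p(\omega)$. Expanding $0=T_b(t_C)$ and $T_P(t_C)$ by means of (iii) gives (iv). □

In particular $\mathcal E(t_C,t)=64\langle b^2\rangle=10/3$.

### Proof of Theorem 4.1

Suppose that $\mathcal E(\hat t,t)\le e_0<\infty$ on a bounded Borel set $\Theta$ of positive measure. It suffices to prove the stated bounds for $e_0$. Draw $t$ uniformly from $\Theta$, and then draw $(\mathbf g,\mathbf z)$ from $\mathbb P_t$. Below, $a_i,b_i,r_i,m$ are evaluated at $t$.

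*Step 1: a joint limit.* Put
$$h_n=\frac{\hat t-t}{\omega(t)},\qquad G_n=-X_1(t),\qquad S_n=X_{P_0}(t_C),\qquad \Psi_n=\frac{t_C-\hat t}{\alpha_0\omega(t_C)} .$$
Set $S_n=\Psi_n=0$ if $t_C$ or $\hat t$ is infinite. These two are functions of $\mathbf z$ alone. The reverse Fatou lemma gives $\limsup\mathbb E\min(A,h_n^2)\le e_0$ for every $A$, so $h_n=O_p(1)$. By Lemma A.2, $\Psi_n=O_p(1)$ and
$$h_n=G_n+\alpha_0(S_n-\Psi_n)+o_p(1).$$

We also need two variables that involve the curve:
$$V_n=\frac{\sum(b_ig_i^2-a_i)}{\sqrt{2m}},\qquad N_n=-\frac8{\alpha_0}\,\frac{\sum a_ib_i(z_i\varepsilon_i-1)}{\sqrt{2m}} .$$
Given $(t,\mathbf z)$, the variables $\xi_i=g_i-a_iz_i$ are independent $N(0,a_i)$. We have
$$b_ig_i^2-a_i=a_i^2r_i+2a_ib_iz_i\xi_i+b_i(\xi_i^2-a_i),\qquad z_i\varepsilon_i-1=r_i-z_i\xi_i .$$
Writing $V_n'$ and $N_n'$ for the contributions of the terms that contain $\xi_i$, we obtain
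$$V_n=\tfrac{\alpha_0}8S_n-\tfrac78G_n+V_n'+o_p(1),\qquad N_n=S_n+G_n/\alpha_0+N_n'+o_p(1).\tag{A.4}$$

Conditionally on $(t,\mathbf z)$, the pair $(V_n',N_n')$ is a sum of independent centered vectors whose fourth moments add up to $O_p(1/m)$. Its covariance matrix converges in probability to a constant, since $m^{-1}\sum a_i^3b_i^2z_i^2\to\langle b(1-b)\rangle$. Pass to a subsequence along which
$$(t,G_n,S_n,\Psi_n,V_n',N_n')\Rightarrow(t,G,S,\Psi,V',N').$$
By the conditional Lyapunov theorem, $(V',N')$ is centered normal and independent of $(t,G,S,\Psi)$. Given $t$, the variables $G$ and $S$ are independent $N(0,1)$.

Let $V$ and $N$ be the resulting limits in (A.4). Then $(S,V,N)$ is centered normal, with
$$\operatorname{var}S=\operatorname{var}V=1,\quad \operatorname{cov}(S,V)=\alpha_0/8,\quad \operatorname{cov}(S,N)=1,\quad \operatorname{cov}(V,N)=0.\tag{A.5}$$
Here we used $\mathbb EV_n^2=1$, $\mathbb E(N_n\mid t,\mathbf g)=0$, and the boundedness of the fourth moments of $V_n$ and $N_n$.

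*Step 2: $G$ is independent of $(S,\Psi)$.* We use the translation argument behind the almost everywhere convolution theorem (van der Vaart, 1998, Chapter 8). Fix $\theta$ and let $\delta_n=\theta\nu_n^{-1/2}$. The log likelihood of $\mathbf z$ has derivative $-T_1/2$. By Lemma A.2, the likelihood ratio $M_n$ of $t+\delta_n$ to $t$ satisfies
$$\log M_n=\theta c(t)G_n-\tfrac12\theta^2c(t)^2+o_p(1),\qquad c(t)=\lim\sqrt{m(t)/(2\nu_n)}>0 .$$
Both $M_n$ and its limit have mean one, so $M_n$ is uniformly integrable.

Let $\Phi$ be bounded and Lipschitz. The symmetric difference of $\Theta$ and $\Theta+\delta_n$ has measure tending to zero, so
$$\mathbb E\{\Phi(t,S_n,\Psi_n)M_n\}=\frac1{|\Theta|}\int_\Theta\mathbb E_{t+\delta_n}\Phi(t,S_n,\Psi_n)\,dt=\mathbb E\Phi(t,S_n,\Psi_n)+o(1).$$
In the limit, $\mathbb E(e^{\theta c(t)G}\mid t,S,\Psi)=e^{\theta^2c(t)^2/2}$ for all rational $\theta$. This proves the independence.

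Define $\psi(S)=\mathbb E(\Psi\mid S)$. The limit of $h_n$ has second moment at most $e_0$, so $\Psi$ is square integrable and
$$e_0\ge1+\tfrac73\mathbb E(S-\Psi)^2\ge1+\tfrac73\mathbb E(S-\psi(S))^2.\tag{A.6}$$
Moreover $(G,V',N')$ is independent of $(S,\Psi)$. By (A.4), $\Psi$ and $(V,N)$ are therefore conditionally independent given $S$.

*Step 3: the difference of losses.* We have
$$L(s)=C_p(s)-2\sum b_i(s)(z_i\varepsilon_i-1)+\sum\varepsilon_i^2 .$$
Since $\sum a_i^2b_i^2\operatorname{var}_t(z_i\varepsilon_i)\le Cm$, the argument for (A.3) shows that the second derivative of the middle term is $O_p(\sqrt m)$, uniformly on $|s-t|\le1$. Also $\dot C_p(t_C)=0$, and $\ddot C_p=m\{1/4+o_p(1)\}$ between $t_C$ and $\hat t$. Taylor's formula gives
$$\Delta_n=\tfrac7{12}(\Psi_n^2-2\Psi_nN_n)+o_p(1).$$

To take expectations we need a global lower bound. Note that $L(s)-L(t)=J(s)+2\sum d_iz_i\xi_i$, and let $W'=\sup_s\{2|\sum d_iz_i\xi_i|-J(s)\}$. Lemma A.1, applied conditionally on $(t,\mathbf z)$ with $u_i=d_i|z_i|$, gives $\mathbb P(W'>y)\le C/y^2$. By (A.1), $J(t_C)\le4W_t$. Hence
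$$\Delta_n\ge-8W_t-2W',$$
and the right side is bounded in $L^{3/2}$.

Let $w$ be either a bounded continuous nonnegative function or $w(x)=e^{\theta x}$. The $\chi^2$ moment generating function gives $\mathbb Ee^{\theta V_n}\to e^{\theta^2/2}$ for every $\theta$. By Hölder's inequality, the negative part of $w(V_n)\Delta_n$ is uniformly integrable for large $n$. Fatou's lemma and the conditional Jensen inequality now yield
$$\liminf\mathbb E\{w(V_n)\Delta_n\}\ge\tfrac7{12}\mathbb E\big[w(V)\{\psi(S)^2-2\psi(S)N\}\big].\tag{A.7}$$

*Step 4: the constraints.* For (a), take $w(x)=e^{\theta x}$. Given $t$, reweighting the prior by $w(V_n)$ makes the $g_i$ independent centered normal variables with variances $e^{-t}/\{k_i(1-\theta\omega a_i)\}$. For large $n$ these priors belong to a single class $\mathcal G_\Lambda$. So the left side of (A.7) is at most $K\,\mathbb Ew(V)$.

Under the corresponding reweighting of the limit, (A.5) gives $S\sim N(\mu,1)$ with $\mu=\theta\alpha_0/8$, and $\mathbb E(N\mid S)=S-\mu$. Thus $\Gamma_1(\psi,\mu)\le12K/7$ for every $\mu$, and (A.6) proves (a).

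For (b), take $w$ bounded. Since $V_n$ is a function of $(t,\mathbf g)$, the left side of (A.7) is again at most $K\,\mathbb Ew(V)$. By (A.5), the law of $S$ given $V$ is $N(\mu,v)$, with
$$\mu=\alpha_0V/8,\qquad v=1-\alpha_0^2/64=185/192,$$
and $\mathbb E(N\mid S,V)=(S-\mu)/v$. As $w$ is arbitrary, $\Gamma_v(\psi,\mu)\le12K/7$ for almost every $\mu$. By Fatou's lemma $\Gamma_v(\psi,\cdot)$ is lower semicontinuous, so the inequality holds for every $\mu$. Now (A.6) proves (b). □

### Proof of Theorem 4.2

In Steps 1–3 we fix $R$, take $\eta$ small, and then take $n$ large. Constants may depend on $P,\psi,R,\Lambda$ and the design sequence, but not on $\eta,n,\mathbf z$ or the curve. Let $I=[-R-1,R+1]$ and $\hat S=X_P(t_C)$. The coordinates $z_1,z_2$ play no role and are dropped.

*Step 1: the set on which the correction acts.* Let $\mathbf z\in\Omega=\{q<3\eta\}$, and let $t$ attain the minimum in (3.2). At $t$, and hence throughout $I$,
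$$\sum a_ib_iz_i^2=\sum a_i+T_1\le Cm.\tag{A.8}$$
Thus $\Omega$ is bounded, and $|\dot T_Q|\le Cm$ on $I$ for each fixed $Q$.

By (A.1), every $s$ with $C_p(s)\le C_p(t)+\eta m$ lies within $C_1\sqrt\eta$ of $t$, for some constant $C_1$. Call $\{s:|s-t|\le2C_1\sqrt\eta\}$ the *window*. On the window, by (3.2) and (A.2),
$$T_Q=O(\sqrt\eta\,m)\ \ (\deg Q\le2\deg P+2),\qquad \ddot C_p=m\{\tfrac14+O(\sqrt\eta)\},\qquad \dot X_P=O(\sqrt{\eta m}).\tag{A.9}$$
So $t_C$ is the unique global minimizer of $C_p$ and is nondegenerate. It is continuous on $\Omega$ by compactness of $[-\infty,\infty]$, and hence smooth by the implicit function theorem.

The function $q$ is formed by suprema and infima of affine functions of the $z_i^2$, whose coefficients are bounded by $Cb_i/m$. It is therefore locally Lipschitz. With $\partial_i=\partial/\partial z_i$, we have almost everywhere
$$|\partial_i\chi|\le Cb_i|z_i|/(\eta m).\tag{A.10}$$

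*Step 2: an unbiased estimate of the risk difference.* The vector $\gamma_i=\{a_i(\hat t)-a_i(t_C)\}z_i$ is locally Lipschitz on $\Omega$ and vanishes outside the compact subset $\{q\le2\eta\}$. The identity $\mathbb E\sum\gamma_i\varepsilon_i=\mathbb E\sum\partial_i\gamma_i$ of C. Stein (1981) therefore applies to $\gamma$, although the two estimators separately may be discontinuous. (For differentiation through a $C_p$ minimizer, compare Tibshirani and Rosset, 2019.) It gives $\mathbb E_{\mathbf g}\Delta_n=\mathbb E_{\mathbf g}\hat\Delta$, where $\hat\Delta=0$ off $\Omega$, and on $\Omega$
$$\hat\Delta=C_p(\hat t)-C_p(t_C)-2(D_{\hat t}\,\hat t-D_{t_C}t_C),\qquad D_s=\sum a_i(s)b_i(s)z_i\partial_i .$$

Evaluate $a_i,b_i,m,\omega$ at $t_C$. Put $\delta=\hat t-t_C=O(\omega)$ and $|F|_*=\sum a_ib_i|z_i\partial_iF|$. Implicit differentiation gives
$$\partial_it_C=-4a_ib_i^2z_i/\ddot C_p,\qquad \partial_i\hat S=\omega a_ib_iP(b_i)z_i+\dot X_P\,\partial_it_C .$$
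From (A.8)–(A.10) we get $|t_C|_*\le C$, $|\chi|_*\le C/\eta$ and $|\hat S|_*\le C\sqrt m$. Hence $|\hat t|_*\le C$, and
$$|(D_{\hat t}-D_{t_C})\hat t|\le C|\delta|\,|\hat t|_*=O(\omega).$$
Next,
$$D_{t_C}\hat S=\omega\Big\{\sum a_i^2b_iP(b_i)+T_{b(1-b)P}\Big\}+O(\sqrt{\eta m})=\omega m\{-\alpha/8+O(\sqrt\eta)\}.$$
Since $\omega^2m=2$, it follows that $D_{t_C}\delta=\frac14\alpha^2\chi\psi'(\hat S)+O(\sqrt\eta)$. By (A.9), $C_p(\hat t)-C_p(t_C)=\frac14\alpha^2\chi^2\psi(\hat S)^2+O(\sqrt\eta)$. Thus, uniformly for almost all $\mathbf z$,
$$\hat\Delta=\tfrac14\alpha^2\{\chi^2\psi(\hat S)^2-2\chi\psi'(\hat S)\}+O(\sqrt\eta).\tag{A.11}$$
Under the hypothesis of (a), this is at most $\alpha^2\kappa/4+C\sqrt\eta$.

*Step 3: averaging, for (b).* Now $u=\psi^2-2\psi'$ is bounded and Lipschitz, and $\hat\Delta\le\frac14\alpha^2\chi u(\hat S)+C\sqrt\eta$. Consider any sequence of laws with independent $z_i\sim N(\mu_i,v_i)$, of one of two types:

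- marginal laws for priors in $\mathcal G_\Lambda$, for which $\mu_i=0$ and we put $v=1$;
- laws for fixed curves, for which $v_i=1$ and we put $v=v_P$.

In both cases $b_iv_i\le C$. Assuming $\sup_\mu\Gamma_v(\psi,\mu)\le\kappa$, we show that
$$\limsup\mathbb E\{\chi u(\hat S)\}\le\kappa+C\sqrt\eta.\tag{A.12}$$

By passing to subsequences, we may suppose that $\mathbb P(\chi>0)$ is bounded away from zero. With probability tending to one, $\sum a_ib_i(z_i-\mu_i)^2\le Cm$. Together with (A.8), this forces $\sum a_ib_i\mu_i^2\le Cm$. Hence $\sum a_i^2\operatorname{var}r_i\le Cm$, and (A.3) applies. In particular, the increments of $C_p$ on $I$ are uniformly within $O_p(\sqrt m)$ of their means.

Let the nonrandom point $\bar t$ minimize $\mathbb EC_p$ over $I$. On $\{\chi>0\}$, apart from an event of vanishing probability, we have $C_p(\bar t)\le C_p(t)+\eta m$, so that $\bar t$ is in the window. The remaining event has probability bounded away from zero. Therefore $\bar t$ is interior to $I$, and by (A.3) and (A.9),
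$$\mathbb ET_b(\bar t)=0,\qquad \mathbb ET_Q(\bar t)=O(\sqrt\eta\,m)\quad(\deg Q\le2\deg P+2).\tag{A.13}$$
On the same event, (A.9) gives $|t_C-\bar t|\le C|T_b(\bar t)|/m$, and hence $|\hat S-X_P(\bar t)|\le C\sqrt{\eta/m}\,|T_b(\bar t)|$. The last bound has mean $O(\sqrt\eta)$. So we may replace $\hat S$ by $X_P(\bar t)$ in (A.12).

Evaluate everything at $\bar t$, and write
$$X_P=\bar\mu+Y,\qquad Y=\sum c_i(z_i^2-\mathbb Ez_i^2),\qquad c_i=\tfrac12\omega a_ib_iP(b_i).$$
The variance of $Y$ is
$$\tau^2=m^{-1}\sum a_i^2P(b_i)^2\,(b_i^2v_i^2+2b_i^2v_i\mu_i^2)\le C .$$
For the first type of law, the last factor in each term is $(1+\mathbb Er_i)^2\ge1+2\mathbb Er_i$. For the second type it is $1-a_i^2+2b_i\mathbb Er_i$. In both cases (A.13) gives $\tau^2\ge v-C\sqrt\eta$.

It remains to separate $Y$ from $\chi$. Let $\phi(y)=\mathbb E(\chi e^{\mathrm iyY})$. The identity $\mathbb E\{(z_i^2-\mathbb Ez_i^2)F\}=v_i\mathbb E\{(z_i+\mu_i)\partial_iF\}$ gives
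$$\phi'(y)=\mathbb E\Big[e^{\mathrm iyY}\Big\{-y\chi\sum2c_i^2v_iz_i(z_i+\mu_i)+\mathrm i\sum c_iv_i(z_i+\mu_i)\partial_i\chi\Big\}\Big].$$
Since $|c_i|v_i\le C\omega a_i$, the first sum has mean $\tau^2$ and variance $O(1/m)$. By (A.10), the second sum has mean absolute value at most
$$\frac{C\omega}{\eta m}\sum a_ib_i(v_i+\mu_i^2)=o(1).$$
Thus $\phi'(y)=-y\tau^2\phi(y)+o(1)$ locally uniformly, and $\phi(y)=(\mathbb E\chi)e^{-\tau^2y^2/2}+o(1)$.

Along a subsequence on which $\tau$ and $\mathbb E\chi$ converge, the measures $\mathbb E(\chi;Y\in\cdot)$ converge weakly. The convergence is uniform over the translates of the bounded Lipschitz function $u$. Hence
$$\mathbb E\{\chi u(\bar\mu+Y)\}=(\mathbb E\chi)\,\mathbb Eu(\bar\mu+\tau Z)+o(1).$$
If $\tau^2\ge v$, then $\mathbb Eu(\bar\mu+\tau Z)$ is an average of values of $\Gamma_v(\psi,\cdot)$, and so is at most $\kappa$. Otherwise $|\tau-\sqrt v|\le C\sqrt\eta$, and it is at most $\kappa+C\sqrt\eta$. This proves (A.12).

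*Step 4: efficiency, and the choice of $R_n$ and $\eta_n$.* Under $\mathbb P_t$, Lemma A.2 shows that $\chi=1$ with probability tending to one, uniformly for $|t|\le R$. It also gives
$$(\hat t-t)/\omega(t)=-8X_b(t)-\alpha\psi(X_P(t))+o_p(1).$$
In the limit $-8X_b$ and $X_P$ have variances $10/3$ and $1$, and covariance $\alpha$. So the limit law has the second moment in (4.1).

For $R=j$, choose $\eta\le1/j$ so that the errors $C\sqrt\eta$ above are at most $1/j$ for $\Lambda=j$. Then choose an increasing sequence $n_j$ with two properties for all $n\ge n_j$. The risk bounds hold to within $2/j$, and the law of $(\hat t-t)/\omega(t)$ is within Lévy distance $1/j$ of its limit for all $|t|\le j$. Using the $j$th rule for $n_j\le n<n_{j+1}$ proves the theorem. □

### Proof of Theorem 4.3

*Part (a).* Put $\kappa=12K/7$. The lower bound on $e_G$ is Theorem 4.1(a). The upper bound on $e$ is Theorem 4.2(a) for the limited translation rule.

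For the upper bound on $e_G$, let $\psi$ satisfy $\sup_\mu\Gamma_1(\psi,\mu)\le\kappa$. Then $\mathbb E\psi(\mu+Z)^2\le2\kappa+4$, so the integrals of $\psi^2$ over unit intervals are bounded. Convolving $\psi$ with a smooth compactly supported density therefore gives a bounded function with bounded derivatives. This function satisfies the same constraint, because the constraint is convex and translation invariant. It converges to $\psi$ in $L^2(N(0,1))$ as the support of the density shrinks to zero. Theorem 4.2(b) with $P=P_0$ now gives $e_G(K)\le1+\frac73H_1(\kappa)$.

*Part (b), lower bounds.* Suppose that $\sup_\mu\Gamma_v(\psi,\mu)\le\kappa$, and put $\beta(\mu)=\mathbb E\psi(\mu+\sqrt vZ)$. Jensen's inequality gives $\beta^2-2\beta'\le\kappa$ on $\mathbb R$. If $|\beta|>\sqrt\kappa$ at some point, this differential inequality forces $\beta$ to blow up at a finite point. Hence $|\beta|\le\sqrt\kappa$.

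For $\kappa=0$ we get $\beta=0$, and then $\psi=0$ almost everywhere. So $H_1(0)=1$, and (4.2) gives $e_G(0)=e(0)=10/3$.

For $v<1$, write $Z=M+\sqrt vZ'$, with $M\sim N(0,1-v)$ and $Z'\sim N(0,1)$ independent. Since $\mathbb E(M\mid Z)=(1-v)Z$,
$$\mathbb E\{Z\psi(Z)\}=\frac{\mathbb E\{M\beta(M)\}}{1-v}\le\sqrt{\frac{2\kappa}{\pi(1-v)}}.\tag{A.14}$$
Thus $H_v(\kappa)\ge1-2\sqrt{2\kappa/\{\pi(1-v)\}}$. With $1-v=7/192$ and $\kappa=12K/7$, Theorem 4.1(b) gives
$$e(K)\ge\tfrac{10}3-32\sqrt{2K/\pi}.$$

*Part (b), upper bound.* Fix $P$ and $\zeta\in(0,1)$, and put $v=v_P$. Choose an odd function $\beta_0$ with $\beta_0(\infty)=1-\zeta$, such that $\beta_0'$ is a strictly positive Schwartz function with compactly supported Fourier transform. For example, $\beta_0'$ can be a normal density convolved with the square of a real, even, band-limited Schwartz function. Dividing Fourier transforms produces an odd function $\psi_0$ with Schwartz derivative such that
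$$\psi_0(\infty)=1-\zeta,\qquad \mathbb E\psi_0(\mu+\sqrt vZ)=\beta_0(\mu).$$

For $\psi=\sqrt\kappa\,\psi_0$ we have
$$\Gamma_v(\psi,\mu)=\kappa\,\mathbb E\psi_0(\mu+\sqrt vZ)^2-2\sqrt\kappa\,\beta_0'(\mu).$$
This is at most $\kappa$ outside a compact set that does not depend on $\kappa$. On that set it is negative when $\kappa$ is small. Apply Theorem 4.2(b) with $\kappa=4K/\alpha^2$, and use the equality in (A.14). This gives
$$\liminf_{K\to0}\frac{10/3-e(K)}{\sqrt K}\ge\frac{4\alpha\,\mathbb E\{M\beta_0(M)\}}{1-v}.$$
Rescale the argument of $\beta_0$ so that it approaches $(1-\zeta)\operatorname{sign}$, and then let $\zeta\to0$. The right side tends to
$$\frac{4\alpha}{\sqrt{1-v_P}}\sqrt{\frac2\pi}=32\sqrt{\frac2\pi}\;\frac{\langle(1-b)P\rangle}{\langle(1-b)^2P^2\rangle^{1/2}} .$$

The last ratio is unchanged when $P$ is multiplied by a positive constant. It can therefore be brought arbitrarily close to 1 if the functions $(1-b)P$ with $\langle P\rangle=0$ are dense in $L^2(\mathrm{Beta}(\frac14,\frac74))$. To see that they are, let $F$ be orthogonal to all of them. Then $(1-b)F$ is constant, because polynomials are dense. But $1/(1-b)$ is not square integrable against $b^{-3/4}(1-b)^{3/4}$, so $F=0$.

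*Part (c).* The upper bound follows from (4.2) and $\mathbb E(|Z|-\sqrt\kappa)_+^2\le e^{-\kappa/2}$. The matching exponent for $H_1$ is due to Bickel (1983); we include a short proof.

Let $\sup_\mu\Gamma_1(\psi,\mu)\le\kappa$. Put $\delta(s)=s-\psi(s)$ and $\mu=2+\sqrt{1+\kappa}$. Since $\mathbb E\{\delta(\mu+Z)-\mu\}^2\le1+\kappa$,
$$\mathbb P(|\delta(\mu+Z)|>1)\ge1-\Big(\frac{\mu-2}{\mu-1}\Big)^2\ge\frac1\mu\ge\mathbb P(Z>\sqrt{2\log\mu}).$$
By the Neyman–Pearson lemma,
$$\mathbb E\delta(Z)^2\ge\mathbb P(|\delta(Z)|>1)\ge\mathbb P(Z>\mu+\sqrt{2\log\mu}).$$
The right side is positive, and it equals $\exp\{-(1/2+o(1))\kappa\}$ as $\kappa\to\infty$. Substituting $\kappa=12K/7$ completes the proof. □

## References

Armstrong, T.B., Kline, P., Sun, L.: Adapting to misspecification. arXiv:2305.14265, version of August 2024

Bellec, P.C., Yang, D.: The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517 (2019)

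Bickel, P.J.: Minimax estimation of the mean of a normal distribution subject to doing well at a point. In: Recent Advances in Statistics. Academic Press, New York, 1983, pp. 511–528

Bickel, P.J.: Parametric robustness: small biases can be worthwhile. Ann. Statist. **12**, 864–879 (1984)

Efron, B.: Selection criteria for scatterplot smoothers. Ann. Statist. **29**, 470–504 (2001)

Efron, B., Morris, C.: Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case. J. Amer. Statist. Assoc. **66**, 807–815 (1971)

Hall, P., Johnstone, I.: Empirical functionals and efficient smoothing parameter selection. J. Roy. Statist. Soc. B **54**, 475–530 (1992)

Hodges, J.L., Lehmann, E.L.: The use of previous experience in reaching statistical decisions. Ann. Math. Statist. **23**, 396–407 (1952)

Kneip, A.: Ordered linear smoothers. Ann. Statist. **22**, 835–866 (1994)

Kou, S.C.: On the efficiency of selection criteria in spline regression. Probab. Theory Relat. Fields **127**, 153–176 (2003)

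Kou, S.C.: From finite sample to asymptotics: a geometric bridge for selection criteria in spline regression. Ann. Statist. **32**, 2444–2468 (2004)

Kou, S.C., Efron, B.: Smoothers and the $C_p$, generalized maximum likelihood, and extended exponential criteria: a geometric approach. J. Amer. Statist. Assoc. **97**, 766–782 (2002)

Krivobokova, T.: Smoothing parameter selection in two frameworks for penalized splines. J. Roy. Statist. Soc. B **75**, 725–741 (2013)

Li, K.-C.: Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Ann. Statist. **14**, 1101–1112 (1986)

Speckman, P.: Spline smoothing and optimal rates of convergence in nonparametric regression models. Ann. Statist. **13**, 970–983 (1985)

Stein, C.: Estimation of the mean of a multivariate normal distribution. Ann. Statist. **9**, 1135–1151 (1981)

Stein, M.: A comparison of generalized cross validation and modified maximum likelihood for estimating the parameters of a stochastic process. Ann. Statist. **18**, 1139–1157 (1990)

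Tibshirani, R.J., Rosset, S.: Excess optimism: how biased is the apparent error of an estimator tuned by SURE? J. Amer. Statist. Assoc. **114**, 697–712 (2019)

van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press, Cambridge, 1998

Wahba, G.: A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. Ann. Statist. **13**, 1378–1402 (1985)
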